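\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\outline}[1]{\noindent\textit{Proof outline:} #1\hfill$\square$\medskip}

\begin{document}
\title{When Is the Optimal Block Size Monotone?\\ Adaptive Network Coding with Hard Deadlines Revisited}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a backlogged transmitter that broadcasts blocks of network-coded packets to $N\ge2$ receivers over independent channels with a common, known erasure probability $\eps\in(0,1)$. Let $K_t^*$ be the smallest throughput-optimal block size when $t$ slots remain before a hard deadline. Yang, Sagduyu, Li and Zhang stated that $K_t^*$ is nondecreasing in $t$, and used this to solve a horizon of $T$ slots with $O(T^2)$ evaluations of candidate sizes. We show that their statement is false in general, and that a stronger one holds beyond a nearly optimal threshold. Specifically, $K_{t+1}^*-K_t^*\in\{0,1\}$ whenever $\eps(1-\eps)t\ge C_0\ln^{11}(Nt)$, where $C_0$ is an absolute constant. In contrast, for every integer $k\ge2$ there are instances with $N\le t^2$ and $\eps t=t^{-1/k+o(1)}$ in which one extra slot lowers the optimal size by at least $t^{1/(2k)-o(1)}$. Beyond the threshold, backward induction needs only two candidates per state. For fixed $N$ and $\eps$, we compute the exact optimal policy with $O(T\log^2T)$ real arithmetic operations, and we find the optimal size, the greedy size and the optimal throughput to second order.
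\end{abstract}

\section{Introduction}
Real-time wireless broadcast must deliver the same packets to many receivers, over unreliable links, before the packets expire. Block \emph{network coding} (NC) helps because one coded transmission can repair different losses at different receivers \cite{eryilmaz}. Long blocks use the channel more efficiently, but a block that is unfinished at the deadline is lost entirely. The block size should therefore depend on the time that remains.

For a fixed block size, the throughput and delay of coded broadcast have been analyzed in \cite{eryilmaz,swapna,yangshroff,xie}. In particular, \cite{swapna} shows that throughput has a phase transition when the block size is logarithmic in the number of receivers. Immediately decodable codes under hard deadlines are studied in \cite{liwanglin}. These works do not optimize a sequence of block sizes.

The closest work is that of Yang, Sagduyu, Li and Zhang \cite{source}, who formulate block size adaptation as a Markov decision process. Their main theorem states that the optimal size $K_t^*$ is nondecreasing in the number $t$ of remaining slots. They also bound $K_t^*$ by the greedy size $\hat K_t$. Their monotonicity-based backward induction algorithm (MBIA) accordingly searches from $K_{t-1}^*$ to $\hat K_t$, and evaluates $O(T^2)$ candidates over $T$ slots, each a sum of $O(T)$ terms. The problem is a relative of the renewal decision problem \cite{derman}, and the general technique of zero-delay convolution \cite{dean} solves it with $O(T^2\log^2T)$ operations.

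The proof of monotonicity in \cite{source} passes from the convergence of a reward gap to zero to the decrease of that gap in each slot, which does not follow. We are not aware of an earlier repair or counterexample. With $N\ge2$ receivers, erasure probability $\eps$ and $p=1-\eps$, our contributions are the following.
\begin{itemize}
\item We prove that $K_{t+1}^*-K_t^*\in\{0,1\}$ whenever $p\eps t\ge C_0\ln^{11}(Nt)$ (Theorem~\ref{thm:main}). In this range the optimal size is monotone and also never skips a value. For every $t$, we bound $K_t^*$ by a sequence that has such unit steps and does not exceed $\hat K_t$ (Corollary~\ref{cor:env}).
\item We disprove the unrestricted monotonicity theorem of \cite{source}, and with it the optimality of the MBIA (Theorem~\ref{thm:counter}). The counterexamples have $\eps\to0$ and growing $N\le t^2$. They show that our condition cannot be relaxed by a factor $t^{\delta}$ for any fixed $\delta>0$.
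\item For fixed $N$ and $\eps$, we determine $K_t^*$ and $\hat K_t$ to second order (Theorem~\ref{thm:asym}). We also compute the exact optimal policy with $2T+O(1)$ evaluations, organized so that the total cost is $O(T\log^2T)$ real arithmetic operations (Theorem~\ref{thm:alg}).
\end{itemize}

Section~\ref{sec:model} describes the model. Section~\ref{sec:results} presents the results with outlines of their proofs, and Section~\ref{sec:concl} concludes. Complete proofs are in the Appendix.

\section{Block Coding under a Hard Deadline}\label{sec:model}
\subsection{System Model}
We use the single-flow model of \cite{source}. In each slot, one coded packet is broadcast to $N\ge2$ receivers. It is erased with known probability $\eps\in(0,1)$, independently across slots and receivers, and $p=1-\eps$. A block of size $K$ is complete once every receiver has $K$ of its coded packets. The transmitter learns this immediately and selects the size of the next block. Fresh packets are always available. The throughput is the total size of the blocks completed by the deadline.

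Let $S_i(x)$ count the receptions at receiver $i$ in $x$ slots, and let $Y_x=\min_iS_i(x)$. A block of size $K$ takes $X_K=\min\{x:Y_x\ge K\}$ slots. Write
\[
b(K,x)=\Pr(S_1(x)=K),\qquad F(K,x)=\Pr(S_1(x)\ge K),
\]
\[
P(K,x)=\Pr(X_K\le x)=F(K,x)^N,\qquad \pi(K,x)=\Pr(Y_x=K)=P(K,x)-P(K+1,x).
\]

\subsection{Problem Formulation: The Bellman Equation}
The optimal expected throughput $V_t$ with $t$ slots left satisfies $V_0=0$ and $V_t=\max_{1\le K\le t}Q_t(K)$, where, with $v_j=V_j-V_{j-1}$,
\begin{equation}\label{eq:Q}
Q_t(K)=\E[K+V_{t-X_K};X_K\le t]=KP(K,t)+\sum_{j=1}^tv_jP(K,t-j).
\end{equation}
Here $\E[Z;A]$ means $\E[Z\mathbf 1_A]$. The same formula gives $Q_t(0)=V_t$, and $Q_t(K)=0$ for $K>t$. Since no policy delivers more than $Y_t$ packets,
\begin{equation}\label{eq:y}
V_t\le y(t):=\E Y_t,\qquad Q_t(K)\le\E[Y_t;Y_t\ge K].
\end{equation}

\section{Structure of the Adaptive Block Size}\label{sec:results}
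\begin{defn}
The optimal block size $K_t^*$ is the smallest maximizer of $Q_t(K)$ over $1\le K\le t$. The greedy block size $\hat K_t$ is the smallest maximizer of $R_t(K)=KP(K,t)$.
\end{defn}

\subsection{Unit Steps of the Optimal Policy}
We study the marginal reward $\Delta_t(K)=Q_t(K+1)-Q_t(K)$. Let $g_j=p-v_j$, the amount by which the value of the $j$th slot falls short of the channel rate. Define
\[
\beta(K,x)=pP(K,x)+\eps P(K+1,x)-P(K+1,x+1),
\]
and, for $0\le K\le x$, put $\theta(K,x)=\beta(K,x)/\pi(K,x)$ and $\rho(K,x)=b(K,x)/F(K,x)$.

\begin{lm}\label{lm:id}
We have $0\le\theta\le p$ and $0\le v_j\le p$. For all $K,t\ge0$,
\begin{align}
\Delta_t(K)&=P(K+1,t)-K\pi(K,t)-\sum_{j=1}^tv_j\pi(K,t-j)\label{eq:D1}\\
&=\sum_{j=1}^{t-K}\pi(K,t-j)\big(g_j-\theta(K,t-j)\big)-K\pi(K,t),\label{eq:D2}\\
Q_{t+1}(K+1)&=p\big(Q_t(K)+P(K,t)\big)+\eps Q_t(K+1)-(K+1)\beta(K,t)-\sum_{j=1}^tv_j\beta(K,t-j).\label{eq:step}
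\end{align}
\end{lm}
\outline{Substitute the definition of $\beta$ into \eqref{eq:Q}. Convexity gives $\beta\ge0$.}

Equation \eqref{eq:D2} displays the tradeoff. Enlarging the current block avoids the inefficiency $g_j$ of later blocks, incurs the inefficiency $\theta$ of the current one, and puts $K$ packets at risk. For $1\le K\le t$, define
\begin{equation}\label{eq:Phi}
\Phi(t,K)=\sum_{j=1}^{t-K}\frac{\pi(K,t-j)}{\pi(K,t)}\big(g_j-\theta(K,t-j)\big)^+-K,
\end{equation}
so that $\Delta_t(K)\le\pi(K,t)\Phi(t,K)$.

\begin{prop}\label{prop:tp}
For $K\ge1$ and $r\ge0$, both $\theta(K,K+r)$ and $\pi(K,K+r+1)/\pi(K,K+r)$ are nonincreasing in $r$ and nondecreasing in $K$. Consequently,
\begin{equation}\label{eq:mono}
\Phi(t+1,K)\ge\Phi(t,K),\qquad \Phi(t+1,K+1)\le\Phi(t,K)-1,
\end{equation}
and $\Phi(t,K)$ is decreasing in $K$.
\end{prop}
\outline{Factor $\pi=F^N(1-(1-\rho)^N)$, and treat $\rho$ through the beta integral.}

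\begin{cor}\label{cor:env}
Let $\bar K_t=\min\{K\ge1:\Phi(t,K)\le0\}$. For every $t\ge1$, we have $K_t^*\le\bar K_t\le\hat K_t$ and $\bar K_{t+1}-\bar K_t\in\{0,1\}$.
\end{cor}

Deriving monotone decisions from likelihood ratio orderings is a classical idea \cite{karlin}. The obstacle here is that $g_j-\theta$ can be negative, so $\Phi$ need not have the sign of $\Delta$. We control this under the condition
\begin{equation}\label{eq:H}
p\eps t\ge C_0\ln^{11}(Nt).
\end{equation}
For such $t$, write
\[
n=p\eps t,\qquad L=\ln(Nt),\qquad \eta=L^{3/2}/\sqrt n,\qquad \alpha=c_0L^{-4}.
\]
The absolute constant $c_0>0$ is chosen sufficiently small, and then $C_0$ is chosen sufficiently large. In the next three statements, $c>0$ and the constants in $O(\cdot)$ are absolute and do not depend on $c_0$ or $C_0$.

\begin{lm}\label{lm:bulk}
Assume \eqref{eq:H} and $K\ge pt/8$. If $x\le t+1$ and $P(K,x)\ge t^{-20}$, then $N\rho(K,x)=O(\eta)$ and $\theta(K,x)=O(p\eps\eta)$. Moreover, $p\sum_{x\le t}\pi(K,x)\le2$ and $\sum_{x\le t}\beta(K,x)=O(\eps\eta)$.
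\end{lm}
\outline{De Moivre's identity bounds a binomial point probability by the smaller tail.}

\begin{lm}\label{lm:g}
Under \eqref{eq:H}, $g_j\ge cp\eps/(\sqrt{p\eps jL}+L)$ for $1\le j\le t+1$.
\end{lm}
\outline{Apply \eqref{eq:step} to an optimal block. No information about its size is needed.}

Let $a_N$ be the expected maximum of $N$ independent standard normal variables.

\begin{prop}\label{prop:loc}
Assume \eqref{eq:H}. For $u\in\{t,t+1\}$, we have $K_u^*>pu-\alpha pt$ and $P(K_u^*,u)=1-O(\eps\eta)$. Moreover, $g_{t+1}=O(p\eps\eta)$ and $V_t=pt-a_N\sqrt n+O(n^{1/4}L^{3/4})$.
\end{prop}
\outline{A first block of intermediate size pays for the fluctuations among receivers twice. A short first block delivers packets at a rate below the marginal value of time.}

\begin{thm}\label{thm:main}
There is an absolute constant $C_0$ such that, for all $N\ge2$, $\eps\in(0,1)$ and $t\ge1$ satisfying \eqref{eq:H},
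\[
K_t^*\le K_{t+1}^*\le K_t^*+1.
\]
\end{thm}
\outline{An optimal block very likely leaves at most $2\alpha t$ slots, and $g_j>\theta$ in that range. Hence $\Delta$ and $\pi\Phi$ differ by at most $t^{-18}$. A quantitative form of \eqref{eq:mono} absorbs this error.}

\subsection{Monotonicity vs. Rare Erasures}
For $\eps\le1/2$, condition \eqref{eq:H} asks that each receiver expect polylogarithmically many erasures. When erasures are polynomially rare, monotonicity can fail by an unbounded amount.

\begin{thm}\label{thm:counter}
Fix an integer $k\ge2$. There is a sequence of instances $(N,\eps)$ with the following property. However a maximizer $K_u$ of $Q_u$ over $\{1,\dots,u\}$ is selected at each state $u$, some state $t$ satisfies
\[
N\le t^2,\qquad \eps t=t^{-1/k+o(1)},\qquad K_t-K_{t+1}\ge t^{1/(2k)-o(1)},
\]
where $t\to\infty$ along the sequence.
\end{thm}
\outline{Two plans compete. One keeps a constant number of slots in reserve, and the other leaves room for a second block of polynomial size. Intermediate reserves are never optimal. As $t$ grows, the first plan becomes too risky and the optimum jumps to the second.}

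\noindent\textbf{Remarks:} 1) The output of the MBIA is nondecreasing by construction, so on these instances it is suboptimal at some state. 2) Taking $k>1/\delta$ shows that Theorem~\ref{thm:main}, and even its first inequality, becomes false if the right side of \eqref{eq:H} is multiplied by $t^{-\delta}$.

\subsection{Optimal vs. Greedy Block Size}
\begin{thm}\label{thm:asym}
For fixed $N\ge2$ and $\eps\in(0,1)$, as $t\to\infty$,
\[
K_t^*=pt-(1+o(1))\sqrt{\tfrac32p\eps t\ln t},\qquad \hat K_t=pt-(1+o(1))\sqrt{p\eps t\ln t},
\]
and $V_t=pt-a_N\sqrt{p\eps t}+O(t^{1/4}\ln^{3/4}t)$.
\end{thm}
\outline{The marginal risk $K\pi(K,t)$ is $1+o(1)$ at the greedy size and $t^{-1/4+o(1)}$ at the optimal size.}

Thus, for a fixed channel, the search interval $[K_{t-1}^*,\hat K_t]$ of \cite{source} contains $\Theta(\sqrt{t\ln t})$ sizes. By Theorem~\ref{thm:main}, only its first two elements matter for large $t$.

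\subsection{Backward Induction in Nearly Linear Time}
Let $t_0$ be the least $t$ satisfying \eqref{eq:H}. Since $C_0$ is large, the condition holds for all $t\ge t_0$, and $t_0=O\big((p\eps)^{-1}\ln^{11}(N/(p\eps))\big)$.

\begin{algorithm}[h]
\caption{Two-Candidate Backward Induction}\label{alg}
\begin{algorithmic}
\STATE 1) For $t=1,\dots,\min(t_0,T)$, compute $V_t$ and $K_t^*$ by exhaustive search.
\STATE 2) For $t=t_0+1,\dots,T$, let $K=K_{t-1}^*$. Set $K_t^*=K+1$ if $Q_t(K+1)>Q_t(K)$, and $K_t^*=K$ otherwise. Set $V_t=Q_t(K_t^*)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:alg}
For all $N\ge2$ and $\eps\in(0,1)$, Algorithm~\ref{alg} returns $K_t^*$ and $V_t$ for every $t\le T$, using at most $t_0^2+2T$ evaluations of $Q$. For fixed $N$ and $\eps$, it can be implemented with $O(T\log^2T)$ exact arithmetic operations and comparisons on real numbers.
\end{thm}
\outline{Because the steps are unit steps, the sums \eqref{eq:Q} for $m$ consecutive states are determined by $O(m)$ moments. We update these by divide and conquer, as in fast polynomial transforms \cite{dhr} and the half-gcd algorithm \cite{gg}.}

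\section{Conclusion}\label{sec:concl}
The optimal block size moves in steps of zero or one under \eqref{eq:H}, and it can drop by a polynomial amount when that condition is violated by a polynomial factor. For a fixed channel, this structure gives an exact algorithm of nearly linear arithmetic cost. We have not optimized $C_0$ or the exponent $11$, and Theorem~\ref{thm:main} does not cover short frames such as those simulated in \cite{source}. Our counterexamples use many receivers. Whether monotonicity holds at every $t$ for small $N$ remains open.

\appendix
\subsection{Proof of Lemma \ref{lm:id}}
Since $F(K+1,x+1)=pF(K,x)+\eps F(K+1,x)$, convexity of $z^N$ gives $\beta\ge0$. By definition,
\begin{equation}\label{eq:tel}
P(K+1,x+1)-P(K+1,x)=p\pi(K,x)-\beta(K,x).
\end{equation}
The left side is nonnegative, so $\theta\le p$. Equation \eqref{eq:D1} is a difference of two instances of \eqref{eq:Q}. Summing \eqref{eq:tel} over $x<t$ turns it into \eqref{eq:D2}, since $\pi=\beta=0$ for $x<K$. To obtain \eqref{eq:step}, substitute $P(K+1,x+1)=pP(K,x)+\eps P(K+1,x)-\beta(K,x)$ into \eqref{eq:Q}.

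If $v_1,\dots,v_t\ge0$, then $Q_{t+1}(K)\ge Q_t(K)$ for $K\ge1$, so $v_{t+1}\ge0$. Also \eqref{eq:step} gives $Q_{t+1}(K+1)\le V_t+p$, so $v_{t+1}\le p$. Induction completes the proof.

\subsection{Proof of Proposition \ref{prop:tp} and Corollary \ref{cor:env}}
Call a function of $(K,r)$ \emph{ordered} if it is nonincreasing in $r$ and nondecreasing in $K$. Write $f(K,r)=F(K,K+r)$ and $\rho_r=\rho(K,K+r)$.

We have $f(K,r)=\sum_{i=0}^rh_i$, where $h_i=\binom{K-1+i}{i}p^K\eps^i$. The ratio $h_{i+1}/h_i=\eps(K+i)/(i+1)$ is ordered. Hence
\[
\frac{f(K,r)}{h_{r+1}}=\sum_{l=0}^r\ \prod_{i=r-l}^r\frac{h_i}{h_{i+1}}
\]
is nondecreasing in $r$ and nonincreasing in $K$. So $f(K,r+1)/f(K,r)=1+h_{r+1}/f(K,r)$ is ordered.

The beta integral for the binomial tail gives
\[
1/\rho_r=\int_0^1Kw^{K-1}\,\Xi(w)^r\,dw,\qquad \Xi(w)=(1-pw)/\eps\ge1 .
\]
Since $\Xi$ is decreasing, $\rho_r$ is ordered. Further, $\rho_r/\rho_{r+1}$ is the mean of $\Xi$ under the density proportional to $w^{K-1}\Xi(w)^r$. Raising $r$ reweights this density by $\Xi$, which raises the mean. Raising $K$ reweights it by $w$, which lowers the mean by Chebyshev's association inequality. So $\gamma=\rho_{r+1}/\rho_r\le1$ is ordered.

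Let $M$ be binomial with parameters $(N,\rho)$, and let $\chi(\rho)=\Pr(M\ge1)$. By the monotone likelihood ratio property, the law of $M$ given $M\ge1$ increases stochastically with $\rho$. Thus $\rho\chi'(\rho)/\chi(\rho)=\Pr(M=1\mid M\ge1)$ is nonincreasing. It follows that $\chi(\gamma\rho)/\chi(\rho)$ is nondecreasing in both $\rho$ and $\gamma\in(0,1]$. As $\pi=F^N\chi(\rho)$, the ratio of consecutive values of $\pi$ is ordered.

Next, $P(K+1,x)=P(K,x)(1-\rho)^N$ and $P(K+1,x+1)=P(K,x)(1-\eps\rho)^N$, with $\rho=\rho(K,x)$. By \eqref{eq:tel},
\begin{equation}\label{eq:theta}
\theta=p\,\E[1-p^{M-1}\mid M\ge1],
\end{equation}
which also holds for $K=0$. This is nondecreasing in $\rho$, so $\theta$ is ordered.

In each summand of \eqref{eq:Phi}, both factors are therefore nondecreasing under $(t,K)\to(t+1,K)$. They are nonincreasing under $(t,K)\to(t+1,K+1)$, which preserves the number of summands. This proves \eqref{eq:mono}. For $K<t$ we get $\Phi(t,K+1)\le\Phi(t-1,K)-1\le\Phi(t,K)-1$.

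For the corollary, $\bar K_t$ exists because $\Phi(t,t)=-t$, and its unit steps follow from \eqref{eq:mono}. For $K\ge\bar K_t$ we have $\Delta_t(K)\le0$, so $K_t^*\le\bar K_t$. Finally, $(g_j-\theta)^+\le p-\theta$ and \eqref{eq:tel} give
\[
\pi(K,t)\Phi(t,K)\le P(K+1,t)-K\pi(K,t)=R_t(K+1)-R_t(K),
\]
so $\bar K_t\le\hat K_t$.

\subsection{Proof of Lemma \ref{lm:bulk}}
We first record facts that are also used in later proofs. Under \eqref{eq:H}, $t$ and $L$ are large, $\eta$ is small, and $p\eps\eta\ge1/t$. By Bernstein's inequality, there is an absolute $C_1\ge1$ such that
\begin{equation}\label{eq:bern}
\Pr\big(|S_1(x)-px|>d(x)\big)\le(Nt)^{-30},\qquad d(x):=C_1\big(\sqrt{p\eps xL}+L\big).
\end{equation}
Put $d=d(t+1)=O(\sqrt{nL})$. For large $C_0$, we have $1\le d/p\le\alpha t/10$. The abbreviation w.h.p.\ means with failure probability $O(N(Nt)^{-30})$.

De Moivre's identity (see \cite{dz}) states that, for $S=S_1(x)$,
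\[
\eps Kb(K,x)=\E[S-px;S\ge K]=\E[px-S;S<K].
\]
With \eqref{eq:bern}, it gives
\begin{equation}\label{eq:dm}
\eps Kb(K,x)\le d(x)\min\{F(K,x),1-F(K,x)\}+x(Nt)^{-30}.
\end{equation}
In \eqref{eq:theta}, $\eps\mathbf 1_{M\ge2}\le1-p^{M-1}\le\eps(M-1)$. Also $\E[M-1\mid M\ge1]\le N\rho$, and $\Pr(M=2)\ge(N\rho/4)\Pr(M=1)$ since $N\ge2$. Hence
\begin{equation}\label{eq:thb}
\tfrac15p\eps\min(1,N\rho)\le\theta\le p\eps N\rho .
\end{equation}

Now suppose that $P(K,x)\ge t^{-20}$. Then $F\ge t^{-20}$ and $N(1-F)\le-\ln P\le20L$. Divide \eqref{eq:dm} by $F$ and use $\min(F,1-F)\le2F(1-F)$ to get $\eps KN\rho\le40dL+1$. Since $\eps K\ge n/8$, we obtain $N\rho=O(\eta)$, and \eqref{eq:thb} bounds $\theta$.

For the remaining $x$ we have $\beta\le\pi<t^{-20}$. Summing over $x\le t$ gives $\sum\beta\le O(\eps\eta)\,p\sum\pi+t^{-18}$, while \eqref{eq:tel} gives $p\sum\pi\le1+\sum\beta$. These two inequalities imply the last two claims.

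\subsection{Proof of Lemma \ref{lm:g}}
Let $u=j-1$ and $K=K_j^*-1$. Define weights $w_0=(K+1)\pi(K,u)$ and $w_i=v_i\pi(K,u-i)$ for $1\le i\le u-K$, with sum $W$. By \eqref{eq:step},
\[
g_j=p\big(V_u-Q_u(K)\big)+\eps\big(V_u-Q_u(K+1)\big)+p\big(1-P(K,u)\big)+\sum_{i\ge0}w_i\theta(K,u-i).
\]
Every term is nonnegative. By \eqref{eq:D1}, $V_u-Q_u(K)\ge\Delta_u(K)=P(K,u)-W$. Therefore
\begin{equation}\label{eq:g3}
g_j\ge\max\Big\{p(1-W),\ \ p(1-P(K,u)),\ \ \sum_{i\ge0}w_i\theta(K,u-i)\Big\}.
\end{equation}
We may thus assume $W\ge1/2$.

Let $\zeta=1/(96d(j))$, and call $x\in[K,u]$ \emph{light} if $N\rho(K,x)<\zeta$. By \eqref{eq:bern}, a mode of $S_1(x)$ has probability at least $1/(6d(j))$. By log-concavity of the binomial law, $\rho(k,x)$ is nondecreasing in $k$, and $b(k,x)/\Pr(S_1(x)\le k)$ is nonincreasing in $k$. For light $x$, the first fact places $K$ below the mode. The second then gives
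\[
1-P(K+1,x)\le N\Pr(S_1(x)\le K)\le6d(j)Nb(K,x)\le1/16 .
\]
For light $x$ we also have $\theta\le p/2$, so \eqref{eq:tel} gives $p\pi(K,x)\le2\big(P(K+1,x+1)-P(K+1,x)\big)$. Telescoping from the first light $x$, we see that the weights $w_i$ with $i\ge1$ and $u-i$ light total at most $1/8$.

If the weights with $u-i$ not light total at least $1/8$, then \eqref{eq:thb} and \eqref{eq:g3} give $g_j\ge p\eps\zeta/40$, as required. Otherwise $u$ is light and $w_0\ge1/4$. As $\pi(K,u)\le N\rho(K,u)<1/4$, we have $K\ge1$, and so $KNb(K,u)\ge K\pi(K,u)\ge1/8$. Now \eqref{eq:dm} and $\eps\ge1/t$ give $N(1-F(K,u))\ge\eps/(16d(j))$. Hence $1-P(K,u)\ge\eps/(32d(j))$, and \eqref{eq:g3} finishes the proof.

\subsection{Proof of Proposition \ref{prop:loc}}
In Steps 1--4, $u$ is any integer in $[t/2,t+1]$.

\emph{Step 1: a good large block.} For $s\le t+1$, sending a block of size $\lfloor ps-d(s)\rfloor$, if this is positive, shows that
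\begin{equation}\label{eq:one}
V_s\ge\max_KR_s(K)\ge ps-d(s)-2 .
\end{equation}
Let $K_0=\lfloor pu-d\rfloor$ and $X=X_{K_0}$. Then $0\le u-X\le3d/p$ w.h.p. Some receiver has exactly $K_0$ packets at time $X$, so $y(u)\le K_0+p\E(u-X)^+$. Applying \eqref{eq:one} to the remaining time gives
\begin{equation}\label{eq:Gam}
y(u)-Q_u(K_0)\le d(3d/p)+3=:\Gamma=O(n^{1/4}L^{3/4}).
\end{equation}

\emph{Step 2: intermediate blocks are worse.} Let $m(x)=px-y(x)\ge0$. We claim that
\begin{equation}\label{eq:m}
m(x)=a_N\sqrt{p\eps x}+O(L)\qquad(\alpha t/2\le x\le t+1).
\end{equation}
Let $\mathcal N$ be the standard normal distribution function, and put
\[
z(k)=\operatorname{sgn}(k-px)\sqrt{2J(k)},\qquad J(k)=k\ln\frac{k}{px}+(x-k)\ln\frac{x-k}{\eps x}.
\]
The inequality of Alfers and Dinges, in the form proved in \cite{zs}, states that
\[
\mathcal N(z(k))\le\Pr(S_1(x)\le k)\le\mathcal N(z(k+1))\qquad(1\le k\le x-2).
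\]
Let $\sigma^2=p\eps x\ge c_0C_0L^7/2$, so that $d(x)=O(\sigma\sqrt L)$ and $d(x)+2\le\sigma^2/2$. We have $J(px)=J'(px)=0$ and $J''(k)=x/(k(x-k))=\sigma^{-2}(1+O(|k-px|/\sigma^2))$ for $|k-px|\le\sigma^2/2$. Thus $\sigma z(k)=k-px+O(L)$ for $|k-px|\le d(x)+1$.

Couple each $S_i(x)$ by quantiles with a standard normal $Z_i$, independently over $i$. W.h.p., $z(S_i(x)-1)\le Z_i\le z(S_i(x)+1)$, and hence $S_i(x)=px+\sigma Z_i+O(L)$, for all $i$. By Cauchy--Schwarz, the exceptional event contributes $O(1)$ to the expected minima. This proves \eqref{eq:m}. With \eqref{eq:y} and \eqref{eq:Gam}, it also proves the formula for $V_t$.

Let $\alpha pt\le K\le pu-\alpha pt$, and now write $X=X_K$. Put $x_-=\lfloor(K-2d)/p\rfloor$ and $x_+=\lceil(K+d)/p\rceil$. Then $x_-<X\le x_+$ w.h.p., both $x_-$ and $u-x_+$ are at least $\alpha t/2$, and $x_+-x_-\le5d/p$. Let $I$ be the first receiver with $S_I(x_-)=Y_{x_-}$, and let $X'=\max(x_-,\min(X,u))$. Optional stopping gives $\E S_I(X')=p\E X'-m(x_-)$. W.h.p., $X'=X$ and $S_I(X')\ge K$, so $K\le p\E\min(X,u)-m(x_-)+1$. Since $V_s\le ps-m(s)$,
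\[
Q_u(K)\le pu-m(x_-)-\E[m(u-X);X\le u]+1 .
\]
Use \eqref{eq:m} and the inequality $\sqrt A+\sqrt B-\sqrt{A+B}\ge\frac12\sqrt{\min(A,B)}$ to obtain
\[
y(u)-Q_u(K)\ge a_N\sqrt{p\eps}\big(\sqrt{x_-}+\sqrt{u-x_+}-\sqrt u\big)-O(L)\ge a_N\big(\sqrt{\alpha n/8}-\sqrt{5d}\big)-O(L).
\]
Here $a_N\ge a_2>0$ and $\sqrt{\alpha n}\ge c_0^{1/2}C_0^{1/4}n^{1/4}L^{3/4}$. For large $C_0$ the right side exceeds $\Gamma$, so $Q_u(K)<Q_u(K_0)$.

\emph{Step 3: growth of the value of large blocks.} Let $U_u=\max_{K>\alpha pt}Q_u(K)$, and let $\kappa$ be any maximizer. By Steps 1 and 2, $U_u\ge y(u)-\Gamma$ and $\kappa>pu-\alpha pt\ge pt/4$. In particular, $\Delta_u(\kappa-1)\ge0\ge\Delta_u(\kappa)$. By \eqref{eq:y}, $\E[Y_u;Y_u<\kappa]\le\Gamma$. Since $Y_u\ge pt/4$ w.h.p.,
\begin{equation}\label{eq:fail}
1-P(\kappa,u)\le4\Gamma/(pt)+O(t^{-30})=O(\eps\eta).
\end{equation}
The ratio $\pi(K,x)/b(K,x)$ is the average of $Nw^{N-1}$ over $[F(K+1,x),F(K,x)]$, so it is nonincreasing in $K$. Also
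\[
\frac{b(\kappa,x)}{b(\kappa-1,x)}=1+\frac{p(x+1)-\kappa}{\eps\kappa}\qquad(x\ge\kappa).
\]
Use these facts when $px-\kappa\le d$, and \eqref{eq:bern} otherwise. This gives
\begin{equation}\label{eq:ratio}
\pi(\kappa,x)\le(1+O(\eta))\pi(\kappa-1,x)+t^{-30}\qquad(x\le u).
\end{equation}
By \eqref{eq:D1}, $(\kappa-1)\pi(\kappa-1,u)\le1$, and
\[
\Delta_u(\kappa-1)-\Delta_u(\kappa)=(\kappa+1)\pi(\kappa,u)-(\kappa-1)\pi(\kappa-1,u)+\sum_jv_j\big(\pi(\kappa,u-j)-\pi(\kappa-1,u-j)\big).
\]
This is $O(\eta)$ by \eqref{eq:ratio}, Lemma~\ref{lm:bulk} and $1/\kappa\le4/n$. So $|\Delta_u(\kappa-1)|$ and $|\Delta_u(\kappa)|$ are both $O(\eta)$.

For $u\le t$, apply \eqref{eq:step} at state $u$, with $K=\kappa$ if $\eps\le1/2$ and with $K=\kappa-1$ otherwise. In both cases,
\[
pQ_u(K)+\eps Q_u(K+1)=U_u-O(\min(p,\eps)\eta)=U_u-O(p\eps\eta).
\]
Moreover $(K+1)\pi(K,u)=O(1)$, so both terms involving $\beta$ are $O(p\eps\eta)$ by Lemma~\ref{lm:bulk}. With \eqref{eq:fail}, we conclude that for an absolute $C_2\ge1$,
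\begin{equation}\label{eq:slope}
U_{u+1}-U_u\ge\bar v:=p(1-C_2\eps\eta)\qquad(t/2\le u\le t).
\end{equation}

\emph{Step 4: short blocks are slow.} Let $1\le K\le\alpha pt$, and let $T_1,T_2$ be the times at which receivers 1 and 2 obtain $K$ packets. Then $p\E X_K-K\ge\frac12\E|Z|$, where $Z=p(T_1-T_2)$. This $Z$ is a sum of $K$ independent symmetric variables, each with variance $2\eps$ and fourth moment $O(\eps)$. By H\"older's inequality, for absolute $c,c'>0$,
\[
\E|Z|\ge\frac{(\E Z^2)^{3/2}}{(\E Z^4)^{1/2}}\ge\frac{c\eps K}{\sqrt{1+\eps K}}\ge\frac{c\eps K}{\sqrt{2\alpha n}}\ge c'c_0^{-1/2}\eps\eta K .
\]
For small $c_0$, it follows that $p\E X_K\ge K(1+4C_2\eps\eta)$, and so $\bar v\E X_K\ge K(1+2C_2\eps\eta)$. Also $p\E(X_K-u)^+\le KN\Pr(T_1>u)\le Kt^{-30}$. Therefore
\begin{equation}\label{eq:short}
K<\bar v\,\E\min(X_K,u).
\end{equation}

\emph{Step 5: comparison.} Let $u_0=\lceil t/2\rceil$ and $\ell(u)=pu_0+\bar v(u-u_0)$. Put $\bar U_u=\ell(u)$ for $0\le u\le u_0$, and $\bar U_u=\max(\ell(u),U_u)$ for $u_0\le u\le t+1$. The definitions agree at $u_0$, and all increments of $\bar U$ are at least $\bar v$ by \eqref{eq:slope}.

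We show by induction that $V_u\le\bar U_u$. For $u\le u_0$ this follows from $V_u\le pu\le\ell(u)$. For $u>u_0$ and $1\le K\le\alpha pt$, \eqref{eq:short} gives
\[
Q_u(K)\le K+\E\bar U_{u-\min(X_K,u)}\le K+\bar U_u-\bar v\E\min(X_K,u)<\bar U_u .
\]
Every larger $K$ has $Q_u(K)\le U_u\le\bar U_u$, which completes the induction.

For $u\in\{t,t+1\}$, since $L$ is large,
\[
\ell(u)\le pu-\tfrac13\sqrt nL^{3/2}<pu-d-2\le Q_u(K_0)\le U_u .
\]
So $V_u=\bar U_u=U_u$, and all short blocks are strictly suboptimal. The remaining claims now follow from Step~3.

\subsection{Proof of Theorem \ref{thm:main}}
Let $u\in\{t,t+1\}$ and $K=K_u^*$, and write $\pi_x=\pi(K,x)$. By Proposition~\ref{prop:loc}, $K\ge(1-\alpha)pt$ and $P(K,u)\ge3/4$. Let $x_0$ be the least $x$ with $P(K,x)\ge t^{-20}$. By \eqref{eq:bern}, $px_0\ge K-d$, so $t+1-x_0\le2\alpha t$.

For $j\le2\alpha t$, Lemma~\ref{lm:g} gives $g_j\ge c'p\eps/\sqrt{\alpha nL}=c'c_0^{-1/2}p\eps\eta$ with $c'>0$ absolute. For small $c_0$, Lemma~\ref{lm:bulk} then yields
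\begin{equation}\label{eq:pos}
g_j-\theta(K,x)\ge p\eps\eta\ge1/t\qquad(1\le j\le2\alpha t,\ \ x_0\le x\le t+1).
\end{equation}
We have $\sum_{x<x_0}\pi_x\le t^{-18}$, and $\sum_{x<u}\pi_x\ge P(K+1,u)$ by \eqref{eq:tel}. Hence \eqref{eq:D2} gives
\[
\Delta_u(K)\ge P(K+1,u)/t-2t^{-18}-K\pi_u,\qquad \Delta_u(K)\ge\pi_u\Phi(u,K)-t^{-18}.
\]
Optimality gives $\Delta_u(K)\le0$. If $\pi_u<t^{-3}$, then $P(K+1,u)\ge1/2$ and the first lower bound is positive, which is impossible. Also $\Delta_u(K-1)>0$, because $K$ is the smallest maximizer. We have thus shown that
\begin{equation}\label{eq:key}
\pi(K_u^*,u)\ge t^{-3},\qquad \Phi(u,K_u^*)\le t^{-15},\qquad \Phi(u,K_u^*-1)>0\qquad(u=t,t+1).
\end{equation}

If $K_{t+1}^*\ge K_t^*+2$, then Proposition~\ref{prop:tp} gives the contradiction
\[
0<\Phi(t+1,K_{t+1}^*-1)\le\Phi(t+1,K_t^*+1)\le\Phi(t,K_t^*)-1<0 .
\]

Suppose instead that $K=K_{t+1}^*<K_t^*$, and keep the notation $\pi_x,x_0$ for this $K$. By \eqref{eq:key} and Proposition~\ref{prop:tp},
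\begin{equation}\label{eq:squeeze}
0<\Phi(t,K)\le\Phi(t+1,K)\le t^{-15}.
\end{equation}
If $\pi_{t+1}>\pi_t$, then Proposition~\ref{prop:tp} gives $\pi_x\le\pi_{t+1}$ for all $x\le t$. Splitting \eqref{eq:Phi} at $x_0$, we get $\Phi(t+1,K)\le2\alpha pt+t^{-15}-K<0$, contrary to \eqref{eq:squeeze}. So $\pi_t\ge\pi_{t+1}\ge t^{-3}$.

Both factors of every summand in \eqref{eq:Phi} are nondecreasing from $t$ to $t+1$. Keeping only the terms $j\le t+1-x_0$ and using \eqref{eq:pos}, we obtain
\[
\Phi(t+1,K)-\Phi(t,K)\ge\frac1t\sum_{x=x_0}^t\Big(\frac{\pi_x}{\pi_{t+1}}-\frac{\pi_{x-1}}{\pi_t}\Big)\ge\frac{\pi_t-\pi_{x_0-1}}{t\,\pi_t}\ge\frac1{2t}.
\]
This also contradicts \eqref{eq:squeeze}, and the theorem follows.

\subsection{Proof of Theorem \ref{thm:counter}}
In this proof, constants may depend on $k$. Put $a=k+1$, $i_0=2k-2$ and $r_0=a+i_0=3k-1$. Let $\lambda\to0$ through reciprocals of integers, and set
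\[
N=\lambda^{-a},\qquad \nu=\tfrac12\ln(1/\lambda),\qquad q=\lambda^{1/2}\nu^{-1/i_0},\qquad h=q^{i_0}.
\]
Define $\eps$ by $(1-\eps)^N=q$, and let $\tau=\lambda/\eps$. Then
\begin{equation}\label{eq:scales}
N\eps\sim\nu,\quad \tau\sim\lambda^{-k}/\nu,\quad \lambda=o(q),\quad h\sim\tau\lambda^{i_0+1},\quad h\tau\sim\lambda^{-1}\nu^{-2},\quad N\eps^2\tau\sim\nu\lambda .
\end{equation}
We consider the states $t=x\tau$ with $1\le x\le3k$. All of them satisfy $N\le t^2$ and $\eps t=t^{-1/k+o(1)}$ for small $\lambda$.

\emph{Step 1: overheads.} The overhead $D_K=X_K-K$ is a maximum of $N$ independent variables. Each is at least $i$ with probability $\Pr(\mathrm{Bin}(K+i-1,\eps)\ge i)\le(K\eps)^i$. Thus $\Pr(D_K\ge a+i)=O((3k\lambda)^i)$, uniformly in $i\ge0$ and $K\le3k\tau$. Uniformly for $K\sim x\tau$ with $x$ in a compact subset of $(0,\infty)$, and for fixed $i\ge1$, the same formula gives
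\begin{equation}\label{eq:tails}
\Pr(D_K\le a-2)\le e^{-c/\lambda},\qquad \Pr(D_K\ge a)\to\vartheta(x):=1-e^{-x^a/a!},\qquad \Pr(D_K\ge a+i)\sim\frac{x^{a+i}\lambda^i}{(a+i)!}.
\end{equation}
In particular, $\E D_K=a-1+\vartheta(x)+o(1)$. Next,
\[
\E D_{K+1}-\E D_K=\sum_{i\ge0}\big(f(K,i)^N-f(K+1,i)^N\big),\qquad f(K,i)-f(K+1,i)=\binom{K+i}{i}p^K\eps^{i+1}.
\]
Let $\tau/2\le K\le3k\tau$. The terms $i\le a-2$ are exponentially small, and the terms $i\ge a$ total $O(\eps)=o(1/\tau)$. By the mean value theorem and \eqref{eq:tails}, the term $i=a-1$ is $\Theta(N\eps\lambda^{a-1})=\Theta(1/\tau)$. Hence, for constants $c_1,c_2>0$,
\begin{equation}\label{eq:G}
c_1r/\tau\le G(r):=\E D_t-\E D_{t-r}\le c_2r/\tau\qquad(0\le r\le\tau/2).
\end{equation}

\emph{Step 2: losses.} The loss of a policy is the horizon minus the throughput. Let $\Lambda_u=u-V_u$. Any erasure causes a loss, so $\Lambda_u\ge1-q^u$. For $u\ge2$, the block size $u-1$ has expected loss $1-q^u+(u-1)\Pr(D_{u-1}\ge2)$. Together with $V_1=q$, this gives
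\begin{equation}\label{eq:Lam}
0\le\Lambda_u-1+q^u\le N\eps^2u^3/2\qquad(u\ge0).
\end{equation}
For $u\ge4$ and small $\lambda$, every other size has expected loss at least $3/2$. Indeed, size $u$ loses $u(1-q^u)$, and a size at most $u-2$ loses at least $(1-q)(2-q)$. For $4\le u\le3k\tau$, we also have $\Pr(D_{u-1}\ge2)\ge c\min(1,N\eps^2u^2)$. Therefore
\begin{equation}\label{eq:Lam2}
\Lambda_u-1+q^u\ge c\min(N\eps^2u^3,1)\qquad(4\le u\le3k\tau).
\end{equation}

Call $r=t-K$ the \emph{reserve}, and write $D=D_{t-r}$. The expected loss with reserve $r$ is
\[
t-Q_t(t-r)=\E[D+\Lambda_{r-D};D\le r]+t\Pr(D>r)=1+\E D_t+e(r),
\]
where $e(r)=Z(r)-H(r)-G(r)+\xi(r)$ and
\[
Z(r)=\E[t-1-D;D>r],\quad H(r)=\E[q^{r-D};D\le r],\quad \xi(r)=\E[\Lambda_{r-D}-1+q^{r-D};D\le r].
\]
The optimal reserves are the minimizers of $e$. By \eqref{eq:Lam}, $0\le\xi(r)\le N\eps^2r^3/2$. The tail bound and $\lambda=o(q)$ give $H(r)=O(q^{r-a})$, uniformly in $r\ge a$. Also $Z(r)\ge-\sum_{i\ge t}\Pr(D\ge i)$, and this sum is smaller than any power of $\lambda$. So
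\begin{equation}\label{eq:big}
e(r)\ge\xi(r)-G(r)-O(hq)\qquad(r>r_0).
\end{equation}
For fixed $r$ we have $Z(r)\sim t\Pr(D>r)$, and $G(r),\xi(r)=O(1/\tau)=o(h)$. By \eqref{eq:scales} and \eqref{eq:tails}, $H(r_0)\sim\vartheta(x)h$, and so
\begin{equation}\label{eq:r0}
e(r_0)=h\Big(\frac{x^{3k+1}}{(3k)!}-\vartheta(x)+o(1)\Big).
\end{equation}
For $a\le r<r_0$, we have $Z(r)=\Theta(h\lambda^{r-r_0})$ and $H(r)=O(hq^{r-r_0})$. For $r<a$, we have $Z(r)=\Theta(\tau)$ and $H(r)\le1$. Thus $e(r)>0$ for all $r<r_0$.

\emph{Step 3: a forbidden interval of reserves.} Let $s=\lfloor\sqrt{c_1/(2\nu\lambda)}\rfloor$ and $s'=c_1s/(4c_2)$. By \eqref{eq:scales}, $\xi(s)\le c_1s/(2\tau)$ and $hq=o(s/\tau)$. Also $|Z(s)|$ is smaller than any power of $\lambda$. Hence $e(s)\le-c_1s/(3\tau)$. For $r_0<r\le s'$, \eqref{eq:G} and \eqref{eq:big} give $e(r)\ge-(c_1/4+o(1))s/\tau>e(s)$. So at every state $t\in[\tau,3k\tau]$, no reserve in $(r_0,s']$ is optimal.

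\emph{Step 4: the last state.} At $t=\lfloor3k\tau\rfloor$, \eqref{eq:r0} is positive. Thus $e(r)>0>e(s)$ for all $r\le r_0$, and every optimal reserve exceeds $s'$.

\emph{Step 5: the first state.} At $t=\lceil\tau\rceil$, \eqref{eq:r0} gives $e(r_0)\le-ch$, because $\vartheta(1)\ge1/(2\,a!)>1/(3k)!$. We show that every $r>r_0$ is worse.

For $r_0<r\le\lambda^{-2/3}$, \eqref{eq:G} and \eqref{eq:big} give $e(r)\ge-o(h)$. For larger $r$, we have $\Pr(D\le r/2)\to1$, so \eqref{eq:Lam2} gives $\xi(r)\ge c_3\min(N\eps^2r^3,1)$ for some $c_3>0$. Let $\delta=\min(1/2,c_3/c_2)$. For $\lambda^{-2/3}<r\le\delta\tau$, \eqref{eq:scales} and \eqref{eq:G} show that $\xi(r)\ge G(r)$. Again $e(r)\ge-o(h)$.

To treat $r>\delta\tau$, we show that $\Lambda_u\ge a-o(1)$ uniformly for $\delta\tau/2\le u\le t$. A policy for horizon $u$ whose first block has size $u-a+1$ has expected loss at least $u\Pr(D_{u-a+1}\ge a)\to\infty$. Consider any other policy. With probability $1-o(1)$, each of its first $a$ blocks has overhead at least $1$, and at least $a-1$ if its size is at least $u/(2a)$. Suppose that this event occurs and that the loss is at most $a-1$. Then fewer than $a$ blocks are completed, so one of them has size at least $u/(2a)$. Its overhead accounts for the entire loss. It must therefore be the only completed block and have size $u-a+1$, which was excluded. This proves the bound on $\Lambda_u$.

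For $r>\delta\tau$, we have $\Pr(1\le D\le r/2)\to1$, so the expected loss is at least $a+1-o(1)$. Reserve $r_0$ loses only $a+\vartheta(1)+o(1)$. Hence every optimal reserve at this state is at most $r_0$.

By Steps 3--5, any optimal selection has reserve at most $r_0$ at some state $t\in[\tau,3k\tau]$, and more than $s'$ at $t+1$. Then $K_t-K_{t+1}>s'-r_0-1=t^{1/(2k)-o(1)}$.

\subsection{Proof of Theorem \ref{thm:asym}}
Here constants may depend on $N$ and $\eps$. The formula for $V_t$ is in Proposition~\ref{prop:loc}. Applied at every large state, that proposition also gives $g_j=O(j^{-1/2}\ln^{3/2}(2j))$.

Let $K\in\{K_t^*-1,K_t^*\}$. By \eqref{eq:key} and \eqref{eq:bern}, $|K-pt|\le d+1$, and we know that $P(K,t)\to1$. Write $K=pt-z\sqrt{p\eps t}$. Then $z\to+\infty$, and Stirling's formula gives
\begin{equation}\label{eq:llt}
\pi(K,t)\sim Nb(K,t)=t^{-1/2+o(1)}e^{-z^2/2}.
\end{equation}
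The two choices of $K$ give asymptotically equal values of $\pi(K,t)$.

We claim that $A:=\sum_{j=1}^tg_j\pi(K,t-j)=t^{-1/4+o(1)}$. The weights $\pi(K,t-j)$ total at least $P(K+1,t)\to1$. By \eqref{eq:bern}, all but $o(1)$ of this weight lies on $j=O(d)$, where Lemma~\ref{lm:g} gives $g_j\ge t^{-1/4-o(1)}$. For the upper bound, Lemma~\ref{lm:bulk} shows that each weight is $O(\eta)$ and that their sum is $O(1)$. Thus
\[
A\le O(\eta)\sum_{j\le\sqrt t}g_j+O(1)\max_{\sqrt t<j\le t}g_j\le t^{-1/4+o(1)}.
\]
By \eqref{eq:D2} and Lemma~\ref{lm:bulk}, $\Delta_t(K)=A-O(\eta)-K\pi(K,t)$. Since $\Delta_t(K_t^*-1)>0\ge\Delta_t(K_t^*)$, we get $K\pi(K,t)=t^{-1/4+o(1)}$. By \eqref{eq:llt}, $z^2\sim\frac32\ln t$.

For the greedy size, \eqref{eq:one} and \eqref{eq:bern} give $|\hat K_t-pt|\le d+2$ and $P(\hat K_t,t)\to1$, so \eqref{eq:llt} applies to $K\in\{\hat K_t-1,\hat K_t\}$. The difference $R_t(K+1)-R_t(K)=P(K+1,t)-K\pi(K,t)$ is positive at the first of these values and nonpositive at the second. Hence $K\pi(K,t)\to1$ and $z^2\sim\ln t$.

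\subsection{Proof of Theorem \ref{thm:alg}}
Correctness and the number of evaluations follow from Theorem~\ref{thm:main}. Now fix $N$ and $\eps$. We use the standard fact that polynomial multiplication and power series division to order $m$ take $O(m\log m)$ operations \cite{gg}. Factorials and powers of $p$ and $\eps$ are tabulated in $O(T)$ operations. Set $f(K,r)=0$ for $r<0$.

A \emph{call} $(K,R,m)$ starts at a state $K+R\ge t_0$ with optimal size $K$, where $m\le K$ is a power of two. For integers $j\ge0$, define
\[
\varphi(j)=f(K,R-j),\qquad \psi(j)=\eps^{-j}\frac{(K+R-j)!}{(R+m-j)!}\ \ (j\le R+m),\qquad \psi(j)=0\ \ (j>R+m).
\]
The call receives $\varphi(0)$ and the moments
\[
\mu_{i,l}=\sum_{j\ge1}v_j\varphi(j)^{N-i}\psi(j)^ij^l\qquad(0\le i\le N,\ \ 0\le l\le4Nm).
\]
It returns the optimal sizes and values of the next $m$ states. It also returns a polynomial $A$ of degree at most $2m$ such that $f(K',R'-j)=\varphi(j)+\psi(j)A(j)$, where $K'$ is the last of these sizes and $K'+R'=K+R+m$.

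If $m=1$, the two candidates satisfy
\[
f(K,R+1-j)=\varphi(j)+\psi(j)\frac{p^K\eps^{R+1}}{(K-1)!},\qquad f(K+1,R-j)=\varphi(j)-\psi(j)\frac{p^K\eps^{R+1}}{K!}(R+1-j).
\]
Expanding the $N$th powers expresses both values \eqref{eq:Q} through $\varphi(0)$, $\psi(0)$ and the moments. The call therefore costs $O(1)$.

If $m>1$, we make two successive calls $(K+k,R+r,m/2)$. The first has $k=r=0$. The second starts where the first ends, so $k,r\ge0$ and $k+r=m/2$ by Theorem~\ref{thm:main}. For either call, the new $\psi$ equals $\psi B$, where
\[
B(j)=\prod_{i=1}^{k+r}(K+R+i-j)\prod_{i=r+m/2+1}^{m}(R+i-j),\qquad \deg B\le m .
\]
Denote these polynomials by $B_1,B_2$, and the returned polynomials by $A_1,A_2$. The new $\varphi$ equals $\varphi$ for the first call and $\varphi+\psi B_1A_1$ for the second. We return $A=B_1A_1+B_2A_2$, which has degree at most $2m$.

The moments needed by the second call are
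\[
\sum_{e=0}^{N-i}\binom{N-i}{e}\sum_{j\ge1}v_j\varphi(j)^{N-i-e}\psi(j)^{i+e}\,\big[(B_1A_1)^eB_2^i\big](j)\,j^l\qquad(0\le l\le2Nm).
\]
The bracketed polynomial has degree at most $2Nm$. Hence all these moments are obtained from the given $\mu_{i+e,\cdot}$ by $O(1)$ convolutions of length $O(m)$. The first call is handled in the same way, with only the term $e=0$ and with $B_1$ in place of $B_2$. The cost of a call thus satisfies $C(m)=2C(m/2)+O(m\log m)$, so $C(m)=O(m\log^2m)$.

Finally, suppose that all states up to $t\ge t_0$ have been solved. Take $K=K_t^*\ge pt/2$ and $R=t-K$, and let $m$ be the largest power of two not exceeding $K$. The initial moments involve only $j\le R+m\le t$, for which $v_j$ is known. The values $\varphi(j)$ and $\psi(j)$ take $O(t)$ operations to tabulate. For each $i$, the moments are the Taylor coefficients of
\[
\sum_{j=1}^{R+m}\frac{v_j\varphi(j)^{N-i}\psi(j)^i}{1-jz}.
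\]
Adding these fractions along a balanced binary tree and performing one series division costs $O(t\log^2t)$. The call then advances the state by $m\in[pt/4,t]$. We repeat until state $T$ is reached. The starting states grow geometrically, so the total cost is $O(T\log^2T)$.

\end{document}
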